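# Learning From Reviews: The Information Bounds From One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xon (2026) bounds the speed of learning from a review summary by a divergence that holds the customers' belief fixed across the two qualities. The proof uses data processing twice, a binary-entropy estimate, and a uniform bound on summary likelihood ratios. This note proves the whole theorem with one application of Jensen's inequality in place of those four steps. The divergence bound, the event bound, and the rate bound come from three substitutions in the same inequality. The rate bound substitutes the reciprocal of the posterior, whose logarithm is nonnegative and whose mean under quality one is the reciprocal of the prior. The argument is self-contained and also covers reviews with unbounded likelihood ratios.

JEL Codes: C11, D83

Keywords: Bayesian learning, change of measure, online reviews, speed of learning

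## 1. Introduction

Xon (2026) examines the model of Acemoglu et al. (2022), in which customers infer quality from a summary of earlier reviews and their beliefs affect which reviews come next. Theorem 1 of Xon (2026) bounds three quantities: the divergence between the two laws of the summary, the error exponent of a typical summary event, and the exponent at which the posterior converges. The last bound contradicts the published formula for the speed of learning.

The existing proof bounds the summary divergence first and then transfers that bound to the other two quantities. Each transfer needs its own argument, because the divergence is the mean of a log likelihood ratio that takes both signs. A small mean can coexist with large typical values if rare negative values offset them.

This note bounds the expected logarithm of every positive function of the history at once. The event bound and the rate bound then use functions that are at least one, so no negative values have to be controlled. For the rate bound, the function is $1/q_n$, where $q_n$ is the posterior. Its logarithm is exactly the loss whose growth the theorem restricts, and Bayes' rule gives its mean.

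The tools are classical. The central inequality is the elementary half of the variational formula of Donsker and Varadhan (1975); see also Ramdas and Wang (2024, Proposition 6.5). It is a standard route to data processing, and its use with a two-valued function appears in Kipnis and Landim (1999, Appendix 1). The mean of the reciprocal posterior is the single-date form of the prior-posterior-ratio martingale of Waudby-Smith and Ramdas (2020, Proposition 2.1). Each of these facts is derived below where it is needed. The theorem, and the insight that both likelihoods must be evaluated at the same realized belief, belong to Xon (2026), whose proof is the only earlier one I know. The contribution here is the shorter derivation.

Section 2 sets out the model and the existing argument. Section 3 states and proves the theorem. Section 4 returns to the counterexample it supports, and Section 5 records which hypotheses the new proof can spare.

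## 2. The existing information argument

Quality is $Q\in\{0,1\}$, and $Q=1$ has prior probability $\eta\in(0,1)$. Write $\mathbb P_Q$ and $\mathbb E_Q$ for probability and expectation given quality. The first $n$ review categories form the history $H_n=(Y_1,\dots,Y_n)$. Customers see a summary $S_n=g_n(H_n)$, whose law under $Q$ is $P_Q^{S_n}$, and hold the belief $q_n=\mathbb P(Q=1\mid S_n)$, with $q_0=\eta$. Reviews follow

$$
\mathbb P_Q(Y_t=i\mid H_{t-1})=\pi_Q(i,q_{t-1}). \tag{1}
$$

The belief $q_{t-1}$ is the same function of $H_{t-1}$ under both qualities. Learning is *complete* if $q_n\to Q$ almost surely under $\mathbb P_Q$ for each $Q$.

With $D_{\mathrm{KL}}(\mu\|\nu)=\sum_x\mu(x)\log\{\mu(x)/\nu(x)\}$, put

$$
\delta_Q(q)=D_{\mathrm{KL}}\big(\pi_Q(\cdot,q)\,\|\,\pi_{1-Q}(\cdot,q)\big),\qquad
d_Q=\delta_Q(Q),\qquad
J_{Q,n}=\sum_{t=1}^n\mathbb E_Q[\delta_Q(q_{t-1})]. \tag{2}
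$$

Xon (2026) identifies $J_{0,n}$ with the divergence between the two history laws and shows that $J_{0,n}/n\to d_0$. Four further steps give the bounds.

1. Data processing passes from the history to the summary.
2. Data processing passes from the summary to the indicator of an event.
3. A binary-entropy estimate extracts the event's probability from the resulting Bernoulli divergence.
4. History likelihood ratios are confined to an interval $[e^{-Mn},e^{Mn}]$, and summary likelihood ratios inherit this bound as conditional averages. Bounded convergence then identifies the posterior exponent with the limit of the normalized summary divergence.

Steps 2 and 3 are the usual route to Fano-type inequalities; see Gerchinovitz, Ménard, and Stoltz (2020, Section 3). The proof below invokes none of the four steps.

## 3. One bound for every function of the history

The following statement contains all the claims of Theorem 1 in Xon (2026), under the same hypotheses.

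THEOREM 1 (Xon's information and rate bounds). *Assume that there are finitely many categories, that each map $q\mapsto\pi_Q(i,q)$ is positive and continuous on $[0,1]$, and that learning is complete. The following hold for $Q\in\{0,1\}$.*

*(a) For all $n$,*

$$
\begin{aligned}
\mathbb E_0\Big[\log\frac{1-q_n}{q_n}\Big]&=\log\frac{1-\eta}{\eta}+D_{\mathrm{KL}}(P_0^{S_n}\|P_1^{S_n}),\\
\mathbb E_1\Big[\log\frac{q_n}{1-q_n}\Big]&=\log\frac{\eta}{1-\eta}+D_{\mathrm{KL}}(P_1^{S_n}\|P_0^{S_n}).
\end{aligned}
$$

*(b) $J_{Q,n}/n\to d_Q$.*

*(c) For all $n$, $D_{\mathrm{KL}}(P_Q^{S_n}\|P_{1-Q}^{S_n})\le J_{Q,n}$.*

*(d) Any sets of summaries $C_n$ with $P_Q^{S_n}(C_n)\to1$ satisfy*

$$
\limsup_n\,-\frac1n\log P_{1-Q}^{S_n}(C_n)\le d_Q.
$$

*(e) If $-n^{-1}\log q_n$ tends to a constant $R_0$ almost surely under $\mathbb P_0$, then $R_0\le d_0$. If $-n^{-1}\log(1-q_n)$ tends to a constant $R_1$ almost surely under $\mathbb P_1$, then $R_1\le d_1$.*

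PROOF. Exchanging the quality labels replaces $(q,\eta)$ by $(1-q,1-\eta)$ and preserves the hypotheses, so it suffices to treat $Q=0$. Each of the finitely many histories of length $n$ has positive probability under both qualities.

The ratio $\ell_n=P_0^{S_n}(S_n)/P_1^{S_n}(S_n)$ has $\mathbb E_1[\ell_n]=1$ and $\mathbb E_0[\log\ell_n]=D_{\mathrm{KL}}(P_0^{S_n}\|P_1^{S_n})$. Bayes' rule,

$$
\frac{1-q_n}{q_n}=\frac{1-\eta}{\eta}\,\ell_n, \tag{3}
$$

therefore yields both (a) and $\mathbb E_1[1/q_n]=1/\eta$. Since $\delta_0$ is continuous on $[0,1]$ and $q_t\to0$ almost surely under $\mathbb P_0$, bounded convergence gives $\mathbb E_0[\delta_0(q_t)]\to d_0$. Averaging over $t$ gives (b).

By (1), the quality-one probability of the realized history divided by its quality-zero probability is

$$
\Lambda_n=\prod_{t=1}^n\frac{\pi_1(Y_t,q_{t-1})}{\pi_0(Y_t,q_{t-1})}.
$$

Given $H_{t-1}$, the logarithm of the $t$th factor has $\mathbb P_0$-mean $-\delta_0(q_{t-1})$, so $\mathbb E_0[\log\Lambda_n]=-J_{0,n}$. For any positive function $f$ of $H_n$, Jensen's inequality gives $\mathbb E_0[\log(f\Lambda_n)]\le\log\mathbb E_0[f\Lambda_n]=\log\mathbb E_1[f]$. That is,

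$$
\mathbb E_0[\log f]\le J_{0,n}+\log\mathbb E_1[f]. \tag{4}
$$

For (c), take $f=\ell_n$.

For (d), let $b_n=P_1^{S_n}(C_n)$, which is positive once $P_0^{S_n}(C_n)>0$. Take $f=1/b_n$ on $\{S_n\in C_n\}$ and $f=1$ elsewhere. Then $\mathbb E_1[f]\le2$, so

$$
P_0^{S_n}(C_n)\log\frac1{b_n}\le J_{0,n}+\log2. \tag{5}
$$

Divide by $nP_0^{S_n}(C_n)$ and use (b).

For (e), take $f=1/q_n$. Since $\log f\ge0$, Fatou's lemma, (4), and (b) give

$$
\mathbb E_0\Big[\liminf_n\frac1n\log\frac1{q_n}\Big]\le\lim_n\frac{J_{0,n}+\log(1/\eta)}{n}=d_0. \tag{6}
$$

Under the hypothesis of (e), the left side is $R_0$. □

Table 1 compares the two proofs. They share Bayes' rule, the limit in (b), and the computation of the expected history log likelihood ratio. After that common part, each bound here follows directly from (4), and none depends on another.

TABLE 1. Derivations of the three bounds

| Bound | Xon (2026) | Substitution in (4) |
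|---|---|---|
| Divergence (c) | Data processing | $f=\ell_n$ |
| Event (d) | Part (c), data processing again, binary-entropy estimate | $f=1/b_n$ on the event, $1$ elsewhere |
| Rate (e) | Part (c), uniform bound for histories, its transfer to summaries, passage from log loss to log odds, bounded convergence | $f=1/q_n$, then Fatou's lemma |

## 4. The counterexample revisited

In the example of Xon (2026, Section 4), the valuations $\theta\sim U[-1,1]$ and $\zeta\sim U[-2,2]$ are independent. A customer buys if $\theta\ge1/5-q$, and a buyer leaves a top review if $\zeta\ge1-\theta-Q$. The summary is the share of top reviews among all actions. A top review thus has probability

$$
\pi_Q(q)=\frac18\int_{1/5-q}^1(1+Q+\theta)\,d\theta. \tag{7}
$$

Both functions are continuous and increasing, with

$$
\pi_0(0)=\frac4{25},\qquad \pi_0(1)=\frac{99}{400},\qquad \pi_1(0)=\frac{13}{50},\qquad \pi_1(1)=\frac{189}{400}.
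$$

Xon checks that the example meets the assumptions of Acemoglu et al. (2022) and obtains complete learning from their Theorem 3. The rate comparison can be made without that theorem.

COROLLARY 1 (Rate bound without a learning hypothesis). *Part (e) of Theorem 1 holds even if complete learning is not assumed.*

PROOF. If $R_0=0$, the bound holds because divergences are nonnegative. If $R_0>0$, then $q_n\to0$ almost surely under $\mathbb P_0$, which is the only convergence used in the proof for $Q=0$. The case of $R_1$ is symmetric. □

For (7), any constant exponents therefore satisfy $R_0\le d_0\approx0.0288$ and $R_1\le d_1\approx0.1181$. Theorem 4 of Acemoglu et al. (2022) assigns the two divergences between the Bernoulli laws with means $\pi_0(0)$ and $\pi_1(1)$, which are approximately $0.2176$ and $0.2662$. This recovers Xon's contradiction.

## 5. Scope

Inequality (6) is somewhat stronger than part (e). It bounds the expected lower exponent whether or not a limit exists and whether or not that limit is constant. As in the original theorem, the result is an upper bound, and no claim is made that a summary attains it.

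Because step 4 of the existing argument has been removed, the category set need not be finite. Suppose that the $\pi_Q(\cdot,q)$ are positive, jointly measurable densities, that the summaries are measurable, and that $\delta_0$ and $\delta_1$ are finite and continuous on $[0,1]$. Read $\ell_n$ as a Radon–Nikodym derivative. The proof then needs only a check of integrability under $\mathbb P_0$, which follows from $\log x\le x$. Each factor of $\Lambda_n$ has conditional mean one and a bounded conditional expected logarithm, so $\log\Lambda_n$ is integrable. Each of the three choices of $f$ has $\mathbb E_0[1/f]\le1$ and $\mathbb E_1[f]<\infty$, so

$$
-1/f\le\log f\le f\Lambda_n-\log\Lambda_n
$$

places $\log f$ between integrable variables.

Under complete learning, all of Theorem 1 therefore holds in this setting. It covers, for example, unit-variance Gaussian review scores whose means are continuous in the belief. When such scores are informative, their likelihood ratios are unbounded and the constant $M$ of step 4 does not exist.
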